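# On the ratio of prefix codes to uniquely decodable codes with two lengths or with close lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho_{n,L}$ be the proportion of prefix codes among the uniquely decodable codes over $n$ letters with length distribution $L$. We give lower bounds for $\rho_{n,L}$ which do not depend on the number of code words. If $L$ takes two values $a<b$, then $\rho_{n,L}\ge 2^{-n^{b-a}}$. The least ratio over all such $L$ is $\exp(-\Theta(n^E))$, with absolute implied constants, where $E=b-a$ for $b\ge 2a$, $E=(3b-4a)/2$ for $3a/2\le b\le 2a$, and $E=(b-a)/2$ for $b\le 3a/2$. If $L$ takes any number of values differing by at most $d$, and its Kraft sum is small enough in terms of $n$ and $d$, then $\rho_{n,L}\ge\exp(-O(n^{d/2}))$. The order of this exponent is also optimal.

**Keywords:** uniquely decodable code, prefix code, length distribution, Sardinas–Patterson algorithm, random digraph

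## 1. Introduction and the results

Let $X$ be an alphabet with $n\ge2$ letters. A *code* with *length distribution* $L=(a_1,\dots,a_m)$, where $a_i\ge1$, is a sequence $(c_1,\dots,c_m)$ of words over $X$ with $|c_i|=a_i$. It is *uniquely decodable* if different sequences of indices always give different products of code words. It is a *prefix code* (a *suffix code*) if $c_i$ is not a prefix (a suffix) of $c_j$ for $i\ne j$. We write $UD_n(L)$ and $PR_n(L)$ for the sets of uniquely decodable codes and of prefix codes with length distribution $L$. By the Kraft–McMillan theorem [5], each of these sets is non-empty exactly when the *Kraft sum* $\sigma_n(L):=\sum_i n^{-a_i}$ is at most 1. For such $L$, put
$$\rho_{n,L}:=\frac{|PR_n(L)|}{|UD_n(L)|}.$$

This ratio has been studied by Woryna [7, 8, 9]. His first estimate shows that it equals 1 only for constant sequences.

**Theorem 1** ([7], Theorem 1). *Suppose that $\sigma_n(L)\le1$ and that two values $a<b$ occur in $L$ exactly $r\ge1$ and $s\ge1$ times. Then $1/\rho_{n,L}\ge 1+rs/(n^{a+b}-n^b)$.*

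In [8], he proved that the infimum $\xi_{n,m}$ of $\rho_{n,L}$ over sequences of length $m$ is positive. For fixed $n$, his lower bound has the form $n^{-(1+o(1))m^2/(n-1)}$. He also proved that $\xi_{n,m}\to0$ as $m\to\infty$. The exact value of $\xi_{n,2}$ is found in [8], and that of $\xi_{n,3}$ in [9].

All the upper bounds in [8] come from the sequences $(1,a,\dots,a)$ and $(a,\dots,a,b)$. These have two values, and the difference of the values is sent to infinity. One may therefore ask whether a large number of code words is enough by itself to make the ratio small. Our first result, proved in Section 2, shows that for two-valued sequences it is not. We call $\max L-\min L$ the *spread* of $L$.

**Theorem 2.** *Let $\sigma_n(L)\le1$. If $L$ takes two values and has spread $d$, then $\rho_{n,L}\ge2^{-n^d}$. If $L$ is any sequence of spread at most 2, then $\rho_{n,L}\ge 2^{-n-n^2}$.*

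For example, for binary codes with two consecutive lengths the ratio is at least $1/4$, however many words there are. When the shorter words are numerous, the method gives more.

**Corollary 1.** *Fix $n$ and $d$. Let $L$ run through sequences with $\sigma_n(L)\le1$ and with two values $a$ and $a+d$, where $a$ occurs $r$ times and $r/n^{a/2}\to\infty$. Then the proportion of codes in $UD_n(L)$ which are neither prefix nor suffix codes tends to 0. In particular, $\rho_{n,L}\ge 1/2-o(1)$.*

The main result determines how small the ratio can be for each pair of lengths. For $1\le a<b$, let $\zeta_{n,a,b}$ be the minimum of $\rho_{n,L}$ over all $L$ with the set of values $\{a,b\}$ and with $\sigma_n(L)\le1$. Put
$$E=E(a,b):=\begin{cases}b-a,& b\ge 2a,\\ (3b-4a)/2,& 3a/2\le b\le 2a,\\ (b-a)/2,& b\le 3a/2.\end{cases}$$

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that, for all $n\ge2$ and $1\le a<b$,*
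$$\exp(-C_1n^{E})\le\zeta_{n,a,b}\le\exp(-C_2n^{E}).$$

Thus the doubly exponential dependence on $d$ in Theorem 2 is necessary, and the behaviour changes at the length ratios $3/2$ and $2$. We prove the lower bound in Section 3 and give matching examples in Section 4.

In Section 5, we allow any number of values, at the price of a restriction on the Kraft sum. The number of code words is still unbounded.

**Theorem 4.** *There is an absolute constant $C_3$ with the following property. For all $n\ge2$ and $d\ge1$, there is $\sigma_0=\sigma_0(n,d)>0$ such that every $L$ of spread at most $d$ with $\sigma_n(L)\le\sigma_0$ satisfies*
$$\rho_{n,L}\ge\exp(-C_3n^{d/2}).$$
*On the other hand, there are sequences of spread $d$ with arbitrarily small Kraft sum for which $\rho_{n,L}\le2\exp(-n^{d/2}/256)$.*

The lower bounds rest on one observation. Suppose that a code has two lengths $a$ and $a+d$, and that we know which words of length $d$ are remainders in the sense of Sardinas and Patterson [6]. Then the short code words rule out as many long words as they would in a prefix code. So we can compare the two counts without describing the uniquely decodable codes.

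Covering a family by a few easily counted families is the idea of the container method, which goes back to Kleitman and Winston [4]. The first construction in Section 4 adapts the codes with words $x^kw$ from the proof of Theorem 3 in [8]. Section 5 uses successive conditioning in the manner of Boppana and Spencer [1], and a count of reachable sets in a random digraph, for which see Karp [3].

We do not know whether, for fixed $n$ and $d\ge3$, the ratio is bounded away from zero over *all* sequences of spread at most $d$. The case left open is that of three or more values with a Kraft sum above $\sigma_0(n,d)$.

## 2. The explicit bounds – the proof of Theorem 2

The ratio $\rho_{n,L}$ does not change if codes are counted as sets, and we do so when convenient. The empty word is denoted by $\varepsilon$.

A *cut* of a set $S$ of non-empty words is a partition $S=R\sqcup R'$, where either part may be empty. Two words $u,v$, possibly equal, *conflict* with respect to the cut if
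$$pu=vt\qquad\text{or}\qquad put=v,$$
or one of these holds with $u$ and $v$ interchanged, for some $p\in R\cup\{\varepsilon\}$ and $t\in R'\cup\{\varepsilon\}$ which are not both empty.

**Lemma 1.** *For every uniquely decodable code and every $S$, there is a cut of $S$ with respect to which no code words conflict.*

*Proof.* Let $R$ consist of those $p\in S$ for which $fp=g$, where $f$ and $g$ are some products of code words beginning with different code words. Let $R':=S\setminus R$.

Suppose that code words $u,v$ conflict by means of $p,t$. Choose $f,g$ for $p$ as above, or put $f=g=\varepsilon$ if $p=\varepsilon$. In the latter case $t\neq\varepsilon$, and so $u\ne v$. In both cases the products $fv$ and $gu$ begin with different code words. The equality $pu=vt$ gives $(fv)t=gu$, and the equality $put=v$ gives $(gu)t=fv$. If $t=\varepsilon$, this contradicts unique decodability. Otherwise it shows that $t\in R$, whereas $t\in R'$. ∎

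The following notation is used up to the end of Section 4. The sequence $L$ has $r$ terms equal to $a$ and $s$ terms equal to $b$, and
$$d:=b-a,\qquad Q:=n^d,\qquad \alpha:=r/n^a,\qquad N:=n^b-rQ.$$
A code is written as $U\cup V$, where $U\subseteq X^a$ and $V\subseteq X^b$. There are $\binom{n^a}{r}\binom Ns$ prefix codes.

*Proof of Theorem 2.* Let $U\cup V$ be uniquely decodable. By Lemma 1, there is a cut of $X^d$ such that
$$V,\ RU,\ UR'\ \text{ are pairwise disjoint,}\qquad RV\cap VR'=\emptyset. \tag{1}$$
In particular, $|RU\cup UR'|=(|R|+|R'|)r=rQ$. Hence $V$ lies in a set of exactly $N$ words which is determined by $R$ and $U$. Summing over the cuts, we get
$$\frac1{\rho_{n,L}}\le\sum_{R\subseteq X^d}\Pr[RU\cap UR'=\emptyset], \tag{2}$$
where $U$ is a uniformly random $r$-element subset of $X^a$. The right side is at most $2^Q$, which proves the first statement.

Now let the lengths lie in $\{a,a+1,a+2\}$, with multiplicities $r_0,r_1,r_2$. Take the cut of $X\cup X^2$ given by Lemma 1, and put
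$$J:=(R\cap X)(R'\cap X),\qquad F:=\{\varepsilon\}\cup(R\setminus J),\qquad G:=\{\varepsilon\}\cup(R'\setminus J).$$
By the definition of $J$, if $f$ and $fp$ belong to $F$, then $p\in R\cup\{\varepsilon\}$. Likewise, if $g$ and $tg$ belong to $G$, then $t\in R'\cup\{\varepsilon\}$. Therefore the products $fug$, with $f\in F$, $g\in G$ and $u$ a code word, are all distinct: after cancellation, a coincidence would be a conflict.

For $k=1,2$, there are exactly $n^k$ pairs $(f,g)\in F\times G$ with $|fg|=k$. So the cut and the shorter code words exclude $nr_0$ words of length $a+1$ and $n^2r_0+nr_1$ words of length $a+2$. The same numbers of words are excluded when a prefix code is built in order of length. Hence each of the $2^{n+n^2}$ cuts accounts for at most as many codes as there are prefix codes. ∎

## 3. The lower bound for $\zeta_{n,a,b}$ – the first half of Theorem 3

For a cut of $X^d$, put $k(R):=\min(|R|,|R'|)$. For every $\tau>0$, we have
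$$\sum_{R\subseteq X^d}\tau^{k(R)}\le2(1+\tau)^Q. \tag{3}$$
We first show that a cut with large $k(R)$ fits few codes.

**Lemma 2.** *Let $\ell>d$. Let $Z$ be the set formed by $z$ independent uniform words of length $\ell$, or a uniform $z$-element subset of $X^\ell$. Then, for every cut of $X^d$,*
$$\Pr[RZ\cap ZR'=\emptyset]\le2\exp\Big(-\frac{k(R)}{48}\min\Big(\frac zQ,\frac{z^2}{n^\ell}\Big)\Big).$$

*Proof.* The event is preserved on passing to a subset of $Z$, and the set formed by $z$ independent words can be completed to a uniform $z$-element set. So it suffices to treat independent words. Reversing all words if necessary, we may assume that $k:=|R|\le Q/2$. The bound is trivial for $z\le1$, so let $z\ge2$.

Put $H:=n^{\ell-d}$. Expose the first $\lceil z/2\rceil$ words one at a time. Let $W$ be the set of all $w$ such that some word of $Rw$ has been exposed. As long as $|W|\le H/2$, each new word enlarges $W$ with probability at least $k/(2Q)$. By Chernoff's bound, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence, except with probability at most $\exp(-zk/(32Q))$, we end with
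$$|W|\ge\min\big(H/2,\ zk/(8Q)\big).$$

At least $z/3$ words remain. If $RZ\cap ZR'=\emptyset$, all of them avoid $WR'$, a set of density at least $|W|/(2H)$ in $X^\ell$. Given such a $W$, this has probability at most
$$\exp\Big(-\frac{z|W|}{6H}\Big)\le\exp\Big(-\min\Big(\frac z{12},\frac{z^2k}{48n^\ell}\Big)\Big).$$
Since $k\le Q$, adding the two estimates gives the claim. ∎

*Proof of Corollary 1.* By (1), the cut with $R=\emptyset$ fits only prefix codes, and the cut with $R'=\emptyset$ fits only suffix codes. The assumption implies $a\to\infty$ and $\min(r/Q,r^2/n^a)\to\infty$. So all other terms of (2) tend to 0 by Lemma 2. Finally, reversal shows that there are as many suffix codes as prefix codes. ∎

*Proof of the lower bound in Theorem 3.* Put $T:=n^{d-E}$. We have to show that $\ln(1/\rho_{n,L})=O(Q/T)$, where $Q/T=n^E\ge1$. If $T$ is below any fixed absolute constant, this follows from Theorem 2. So we assume throughout that $T$ is sufficiently large. Then $a>d$ and $T=\min(n^{(a-d)/2},n^{d/2})$.

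Put $s_0:=n^{b/2}$ and $x:=rT/s_0$. From the definitions,
$$Q\ge T^2,\qquad s_0\ge QT,\qquad \alpha s_0=xQ/T,\qquad \alpha\le x/T^2. \tag{4}$$
Consequently $r/Q\ge x$ and $r^2/n^a\ge x^2$. For a random $U$, Lemma 2 gives
$$\Pr[RU\cap UR'=\emptyset]\le2e^{-k(R)x/48}\qquad\text{if }x\ge1. \tag{5}$$
For a set $Z$ formed by at least $ys_0$ independent words of length $b$, it gives
$$\Pr[RZ\cap ZR'=\emptyset]\le2e^{-k(R)y^2/48}\qquad\text{if }0\le y\le T. \tag{6}$$

**Case 1: $x\ge T^{1/8}$.** By (2), (3) and (5), we have $1/\rho_{n,L}\le4(1+e^{-x/48})^Q\le4e^{Q/T}$.

From now on, let $x<T^{1/8}$, and put $s_1:=\lceil T^{1/4}s_0\rceil$. The probability that $j$ independent words of length $b$ are distinct and lie in a given $N$-element set is
$$\pi_j:=\prod_{i=0}^{j-1}(1-\alpha-i/n^b).$$
For $j\le s_1$, we use the inequality $\ln(1-t)\ge-t-t^2$, valid for $0\le t\le1/2$, to get $\pi_j\ge\exp(-j\alpha-2j\alpha^2-j^2/n^b)$. By (4),
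$$s_1\alpha\le2QT^{-5/8},\qquad s_1\alpha^2\le2QT^{-5/2},\qquad s_1^2/n^b\le4QT^{-3/2}.$$
Therefore
$$\pi_j\ge\exp(-j\alpha-Q/T)\ge\exp(-3QT^{-5/8})\qquad(j\le s_1). \tag{7}$$

**Case 2: $x<T^{1/8}$ and $s\ge s_1$.** Fix $R$ and $U$ with $RU\cap UR'=\emptyset$. Let $P$ be the proportion of the $s$-element subsets $V$ of $X^b\setminus(RU\cup UR')$ which satisfy $RV\cap VR'=\emptyset$.

A uniform $s$-element subset contains a uniform $s_1$-element subset. The latter is distributed as the set of $s_1$ independent words conditioned on an event of probability $\pi_{s_1}$. By (6) and (7),
$$P\le2\exp\big(3QT^{-5/8}-k(R)\sqrt T/48\big).$$
Let $\theta:=48T^{-1/2}\ln T$. Since $P\le1$ and $\theta\le1$, we obtain
$$P\le P^\theta\le2\exp(144\,QT^{-9/8}\ln T)\,T^{-k(R)}\le2e^{Q/T}T^{-k(R)}.$$
Summing over the cuts, and using (1) and (3), we get $1/\rho_{n,L}\le4e^{2Q/T}$.

**Case 3: $x<T^{1/8}$ and $s<s_1$.** Choose $U$ uniformly, and choose independent uniform words $v_1,\dots,v_s\in X^b$. We obtain a prefix code with probability $\pi_s$. If $P_{UD}$ is the probability of obtaining a uniquely decodable code, then $1/\rho_{n,L}=P_{UD}/\pi_s$.

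Put $h:=\lceil s_0\rceil$. For each integer $0\le i\le s/h$, define a digraph $G_i$ on $X^d$. It has an arc $p\to t$ if $pw=w't$ for some $w,w'$ which both lie in $U$ or both lie in $\{v_1,\dots,v_{ih}\}$. Call a set of vertices *closed* if no arc leaves it. Put $M_i:=\max(x,i)$, so that $M_i\le T^{1/4}$.

Fix an absolute constant $K\ge3$ such that $e^{-M/96}\le1/(200M)$ for all $M\ge K$. Suppose that $M_i\ge K$. By (5) or (6), a given set $R$ is closed in $G_i$ with probability at most $2e^{-k(R)M_i/48}$. By (3), the probability that $G_i$ has a closed set with $k(R)\ge Q/M_i^2$ is at most
$$4e^{-Q/(96M_i)}(1+e^{-M_i/96})^Q\le4e^{-Q/(200M_i)}.$$
Let $B$ be the event that such a set exists for some $i$ with $M_i\ge K$. By (4) and (7),
$$\Pr[B]\le4(T^{1/4}+1)\exp(-QT^{-1/4}/200)\le\pi_s.$$

The strongly connected components of a digraph can be ordered so that every initial union is closed. Outside $B$, if $M_i\ge K$, the sizes of these unions in $G_i$ skip the interval $[Q/M_i^2,\,Q-Q/M_i^2]$. So $G_i$ has a component with at least $(1-2/M_i^2)Q>Q/2$ vertices.

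For $M_i\ge K$, let $\Gamma_i$ be the component of this size if there is one, and let $\Gamma_i:=X^d$ otherwise. For $M_i<K$, let $\Gamma_i:=\emptyset$. Then $\Gamma_i$ depends only on $U,v_1,\dots,v_{ih}$, and we always have
$$|\Gamma_i|\ge(1-\eta_i)Q,\qquad\text{where }\eta_i:=K^2/\max(1,x,i)^2.$$

Suppose that the code is uniquely decodable and that $B$ fails. The digraphs $G_i$ increase with $i$, so the components $\Gamma_i$ are nested. The set $R$ from (1) is closed in every $G_i$. Hence either all $\Gamma_i$ lie in $R$, or all lie in $R'$. In the first case, $v_j\notin\Gamma_iU$ whenever $ih<j\le(i+1)h$. In the second case, $v_j\notin U\Gamma_i$ for the same indices.

Both $\Gamma_iU$ and $U\Gamma_i$ have density at least $\alpha(1-\eta_i)$ in $X^b$. Exposing the words $v_j$ in order, we get
$$P_{UD}\le\Pr[B]+2\exp\Big(-s\alpha+h\alpha\sum_{i\ge0}\eta_i\Big).$$
Here $\sum_i\eta_i\le4K^2/\max(1,x)$, and $h\alpha\le2xQ/T$ by (4). Together with (7), this gives
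$$1/\rho_{n,L}\le1+2\exp\big((8K^2+1)Q/T\big).\qquad∎$$

## 4. The upper bound for $\zeta_{n,a,b}$ – the second half of Theorem 3

We recall the Sardinas–Patterson test [6] for a set $D_0$ of non-empty words. For $i\ge1$, let $D_i$ consist of the non-empty words $w$ such that $D_{i-1}w$ meets $D_0$ or $D_0w$ meets $D_{i-1}$. Then $D_0$ is uniquely decodable if and only if no $D_i$ with $i\ge1$ meets $D_0$.

In two of the three constructions, the number $s$ is found by averaging.

**Lemma 3.** *Let $1\le r<n^a$, $z>0$ and $\Lambda>1$. Suppose that, for every $r$-element set $U\subseteq X^a$, the sum of $z^{|V|}$ over all $V\subseteq X^b$ with $U\cup V$ uniquely decodable is at least $\Lambda(1+z)^N$. Then $\zeta_{n,a,b}\le1/\Lambda$.*

*Proof.* The corresponding sum over prefix codes is $(1+z)^N$. By the Kraft–McMillan theorem, both sums involve only sets with $|V|\le N$. After summing over $U$, we find $0\le s\le N$ for which the coefficients of $z^s$ have ratio at least $\Lambda$. For $s=0$ the ratio is 1, so $s\ge1$. ∎

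**Proposition 1.** *If $b\ge2a$, then $\zeta_{n,a,b}\le(9/10)^{Q/2}$.*

*Proof.* Take $r:=\lfloor n^a/2\rfloor$, so that $1/3\le\alpha\le1/2$. Fix $U$ and put $P:=X^d\setminus UX^{d-a}$. Then $|P|\ge Q/2$ and $N=n^a|P|$. Form $V$ by choosing, for each $p\in P$, either an arbitrary subset of $pX^a$ or a single word $up$ with $u\in U$. Only the words of the second kind begin with a word of $U$, so different choices give different sets $V$.

The set $D_1$ consists of those $p$ for which the second option was taken. Such a word $p$ has no prefix in $U$ and is not a prefix of a code word. Thus $D_1\cap D_0=\emptyset$ and $D_2=\emptyset$, and the code is uniquely decodable.

For $z:=n^{-a}$, these sets $V$ have total weight
$$\big((1+z)^{n^a}+rz\big)^{|P|}\ge(1+\alpha/e)^{|P|}(1+z)^N\ge(10/9)^{Q/2}(1+z)^N.$$
It remains to apply Lemma 3. ∎

**Proposition 2.** *If $b<2a$ and $Q\ge20$, then $\zeta_{n,a,b}\le\exp(-n^{(3b-4a)/2}/1600)$.*

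*Proof.* Put $r:=\lfloor Q/20\rfloor$, $\beta:=n^{-b/2}/20$ and $\lambda:=rQ\beta$. Then $\lambda\ge n^{(3b-4a)/2}/800$. Fix $U$, and put each word of $X^b$ into $V$ independently with probability $\beta$. We obtain a prefix code with probability $(1-\beta)^{rQ}\le e^{-\lambda}$.

Consider the following subsets of $X^b$, where $u,u'\in U$, $t,t'\in X^d$ and $w\in X^a$:

1. $\{ut\}$, where $t$ is a prefix of a word of $U$;
2. $\{ut,tu'\}$;
3. $\{ut,tw,wt'\}$.

Suppose that $V$ contains none of them. We have $D_1\subseteq X^d$, and $D_1$ misses $D_0$ because $d<a$. The three exclusions give in turn $D_2\subseteq X^a$, $D_2\cap U=\emptyset$ and $D_3=\emptyset$. So $U\cup V$ is uniquely decodable.

Some of the listed words may coincide. If $ut=tu'$ or $ut=tw$, the set contains one of type 1. If $ut=wt'$, it contains one of type 2. We discard these redundant entries from the list. If $tw=wt'$, then $t$ determines $w$ and $t'$, so at most $rQ$ two-element sets of type 3 remain. As $Q\le n^{b/2}$, the probabilities that $V$ contains the remaining sets add up to at most
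$$r^2\beta+r^2Q\beta^2+rQ\beta^2+rQn^b\beta^3=\lambda\big(r/Q+r\beta+\beta+n^b\beta^2\big)\le\lambda/4.$$

By Harris's inequality [2], the probability of an intersection of decreasing events under a product measure is at least the product of their probabilities. Since $1-y\ge e^{-2y}$ for $0\le y\le1/2$, the code is uniquely decodable with probability at least $e^{-\lambda/2}$. Now apply Lemma 3 with $z:=\beta/(1-\beta)$ and $\Lambda:=e^{\lambda/2}$. ∎

**Proposition 3.** *Let $b\le2a$ and $n^{a/2}\ge8$. If $r=\lfloor n^{a/2}/8\rfloor$ and $s=\lfloor n^{b/2}/8\rfloor$, then $\rho_{n,L}\le2\exp(-n^{d/2}/256)$.*

*Proof.* Choose all code words independently and uniformly. They form a prefix code with probability at most $(1-\alpha)^s\le\exp(-n^{d/2}/256)$. It suffices to show that they form a uniquely decodable code with probability at least $1/2$.

If they do not, take a shortest word with two different factorizations, regarded as sequences of indices. Write these in two rows. The first indices differ, and the rows have no common interior division point. List the indices as $i_1,i_2,\dots$, starting with the first index of each row and then always continuing the shorter row. This list determines the positions of all the words.

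Let $i_1,\dots,i_k$ be the longest initial part of the list without repetitions, so that $k\ge2$. Let $\Sigma$ be the total length of these $k$ words, and let $\delta\le b$ be the difference between the lengths of the two partial rows. For fixed distinct $i_1,\dots,i_k$, the partial rows agree on their overlap with probability $n^{-(\Sigma-\delta)/2}$. Given this agreement, the longer row is a uniform random word.

If $\delta>0$, the next index repeats one of the $k$ earlier ones. The first $\min(\delta,a)$ letters of the repeated word then occur at two prescribed, different positions of the longer row. Whether or not the two occurrences overlap, this has conditional probability $n^{-\min(\delta,a)}$. This is at most $n^{-\delta/2}$, because $\delta\le2a$.

So, for any $\delta\ge0$, the list $i_1,\dots,i_k$ contributes at most $kn^{-\Sigma/2}$. The probability of failure is therefore at most
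$$\sum_{k\ge2}k\big(rn^{-a/2}+sn^{-b/2}\big)^k\le\sum_{k\ge2}k4^{-k}=\frac7{36}.\qquad∎$$

*Proof of the upper bound in Theorem 3.* Theorem 1 with $r=\lfloor n^a/2\rfloor$ and $s=N$ gives $1/\zeta_{n,a,b}\ge1+\alpha(1-\alpha)\ge11/9$. This settles the case in which $n^E$ is bounded by an absolute constant. For large $n^E$, use Proposition 1 if $b\ge2a$, Proposition 2 if $3a/2\le b<2a$, and Proposition 3 if $b<3a/2$. The assumptions hold because $Q\ge n^E$ in the second range and $n^{a/2}\ge n^E$ in the third. ∎

## 5. The case of a small Kraft sum – the proof of Theorem 4

Fix $n$ and $d$, and let $L=(a_1,\dots,a_m)$ have spread at most $d$. In this section, the constants in $O(\cdot)$ may depend on $n$ and $d$, and $o(1)$ refers to $\sigma_n(L)\to0$. Put $\ell:=\max L$ and $q:=m/n^\ell$. Since $q\le\sigma_n(L)$, we have $q=o(1)$ and $\ell\to\infty$. Let $c_1,\dots,c_m$ be independent uniform words of lengths $a_1,\dots,a_m$.

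**Lemma 4.** *For $i<j$, let $B_{ij}$ be an event determined by $c_i$ and $c_j$. Assume that, for each value of either word, $B_{ij}$ holds for only $O(1)$ values of the other. Let $A_j$ be the event that no $B_{ii'}$ with $i<i'\le j$ holds. Then*
$$\Pr[A_j\mid A_{j-1}]=\exp\Big(-\sum_{i<j}\Pr[B_{ij}]+O(q^2)\Big).$$

*Proof.* Let $i<j$. Given $A_{j-1}$ and all words other than $c_i$, the word $c_i$ is uniform on a set of density $1-O(q)$ in $X^{a_i}$. Also, $c_j$ is independent of the earlier words. Hence, for distinct $i,i'<j$,
$$\Pr[B_{ij}\mid A_{j-1}]=\Pr[B_{ij}]+O(qn^{-\ell}),\qquad \Pr[B_{ij}\cap B_{i'j}\mid A_{j-1}]=O(n^{-2\ell}).$$
The Bonferroni inequalities give $\Pr[A_j\mid A_{j-1}]=1-\sum_i\Pr[B_{ij}]+O(q^2)$. The sum is $O(q)$, and the claim follows. ∎

Next we compute the probability of a conflict. Take a cut of $X\cup\dots\cup X^d$, and put $g_h:=|R\cap X^{|h|}|/n^{|h|}$ for $0<|h|\le d$. For $i\ne j$, put $\theta_{ij}:=n^{-\min(a_i,a_j)}$ and $k:=a_j-a_i$.

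Place $c_j$ so that it starts $h$ positions after the start of $c_i$, where $|h|,|h+k|\le d$. Let $\omega_h\le\ell$ be the length of the overlap. The words agree there with probability $n^{-\omega_h}$. Given this, the overhanging parts on the left and on the right are independent uniform words of lengths $|h|$ and $|h+k|$.

Agreement at two different shifts forces $c_i$ to have a period at most $2d$, apart from $O(1)$ letters at its ends. It therefore holds for only $O(1)$ pairs of words, and has probability $O(n^{-2\ell})$. Consequently,
$$\Pr[c_i,c_j\text{ are equal or conflict}]=\theta_{ij}+\sum_{\substack{0<|h|\le d\\0<|h+k|\le d}}n^{-\omega_h}g_h(1-g_{h+k})+O(n^{-2\ell}). \tag{8}$$
For $k=0$, the first term comes from equality. For $k\ne0$, it comes from the shifts $0$ and $-k$, which contribute $\theta_{ij}(1-g_k)$ and $\theta_{ij}g_k$. We call the non-negative sum in (8) the *surplus* of the pair.

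*Proof of Theorem 4.* The examples are given by Proposition 3 with $b=a+d$ and $a\to\infty$. We prove the lower bound.

Let $r_\nu$ denote the multiplicity of a value $\nu$ in $L$. Fix $\nu$ for which $M:=r_\nu^2/n^\nu$ is largest. Then $m=O(r_\nu)$ and $mq^2=O(qM)$. For $0\le h\le d$, let $\lambda_h$ be the sum of $\theta_{ij}$ over the pairs $i<j$ with $|a_i-a_j|=h$. We have $\lambda_h\le(d-h+1)Mn^{h/2}$, and so
$$\lambda:=\sum_{h=0}^d\lambda_h\le12Mn^{d/2}. \tag{9}$$
Let $P_{PR}$ and $P_{UD}$ be the probabilities of obtaining a prefix code and a uniquely decodable code. By Lemma 4,
$$P_{PR}=\exp(-\lambda+O(qM)). \tag{10}$$
Put $M^*:=10+5d\ln n$.

**Case 1: $M\le10$.** By (9) and (10), we have $\rho_{n,L}\ge P_{PR}\ge\exp(-120n^{d/2}-o(1))$.

**Case 2: $M>M^*$.** For a cut of $X\cup\dots\cup X^d$, let $P_R$ be the probability that the words are distinct and that no two conflict. Put
$$\kappa(R):=\sum_{h=1}^d\min\big(|R\cap X^h|,|R'\cap X^h|\big).$$
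We claim that
$$P_R\le P_{PR}\,e^{-M\kappa(R)/5}. \tag{11}$$

Suppose first that $\kappa(R)\ge1$. Each pair of words of length $\nu$ has surplus
$$2\sum_{h=1}^dn^{h-\nu}g_h(1-g_h)\ge n^{-\nu}\kappa(R).$$
There are at least $r_\nu^2/4$ such pairs. By Lemma 4 and (8), we have $P_R\le\exp(-\lambda-M\kappa(R)/4+O(qM))$. With (10), this gives (11) for small $q$.

Now suppose that $\kappa(R)=0$, so that every $g_h$ is 0 or 1. Call a value $\nu+k$ of $L$ *regular* if $g_h=g_{h+k}$ whenever both are defined. The value $\nu$ is regular. If $\nu+k$ and $\nu+k'$ are regular, where $k$ and $k'$ are distinct and non-zero, then
$$g_{k'}=g_{k'-k}=g_{k-k'}=g_k.$$
So $g$ is constant on the differences of distinct regular values. Hence distinct words of regular lengths with no conflicts form a prefix code if this constant is 0, and a suffix code if it is 1. If $\nu$ is the only regular value, we use the prefix condition.

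Order the words so that those of regular lengths come first. For pairs of these words, let $B_{ij}$ be the violation of the prefix condition or of the suffix condition, as appropriate. For all other pairs, let $B_{ij}$ be equality or conflict. By reversal, the words of regular lengths avoid their events with exactly the probability that they form a prefix code.

For an irregular value $\nu+k$, there is $h$ with $g_h\ne g_{h+k}$. Replacing $h$ by $-h-k$ if necessary, we get $g_h(1-g_{h+k})=1$. So a word of irregular length has surplus at least $n^{-\ell}$ with each word of length $\nu$. The total $r_\nu n^{-\ell}$ is at least a constant multiple of $q$, and for small $q$ it exceeds the errors $O(q^2)$. By Lemma 4, every remaining conditional probability is at most the corresponding one for prefix codes. Thus $P_R\le P_{PR}$, and (11) is proved.

By Lemma 1, (11), and (3) applied to each $X^h$,
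$$\frac1{\rho_{n,L}}\le\sum_Re^{-M\kappa(R)/5}\le\prod_{h=1}^d2(1+e^{-M/5})^{n^h}\le2^d\exp(2n^de^{-M/5})\le2^de.$$

**Case 3: $10<M\le M^*$.** For each $1\le h\le d$, define a random digraph on $X^h$. Call $t$ a *source* if $c_j=c_it$ for some $i,j$, and a *sink* if $c_j=tc_i$ for some $i,j$. Draw an arc $p\to t$ if $pc_i=c_jt$ for some $i\ne j$ with $a_i=a_j=\nu$.

If the code is uniquely decodable, its words are distinct. Moreover, for the cut of Lemma 1, the sources lie in $R$, the sinks lie in $R'$, and no arc leaves $R$. So no sink is reachable from a source, even by a path of length zero.

Consider the events "two words are equal", "$t$ is a source", "$t$ is a sink" and "$p\to t$ is an arc", where $p,t\in X^h$. Give them the weights $\lambda_0$, $\lambda_h/n^h$, $\lambda_h/n^h$ and $M/n^h$, respectively. Up to $o(1)$, these are the expected numbers of pairs of words which realize the events. One pair can realize two different events only by agreeing at two different shifts.

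Since $mq^2=o(1)$, Lemma 4 shows that any subfamily of these events is avoided with probability $e^{-w}+o(1)$, where $w$ is its total weight. There are $O(1)$ events. By inclusion–exclusion, their joint law is within $o(1)$ of the law of independent events, each avoided with probability $e^{-\text{weight}}$.

We work in this independent model, with $h$ fixed. Suppose that no sink is reachable from a source. Then the set of vertices reachable from the sources is disjoint from the set of vertices which reach a sink. One of the two has at most $n^h/2$ elements. By symmetry, at the cost of a factor 2, we may assume that it is the first.

For this set to be a given set $Z$ of size $z\le n^h/2$, three independent conditions must hold:

- Each vertex of $Z$ is a source or receives an arc from $Z$. This has probability at most $((\lambda_h+Mz)/n^h)^z$.
- There is no source outside $Z$ and no sink in $Z$. This has probability $e^{-\lambda_h}$.
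- No arc leaves $Z$. This has probability at most $e^{-Mz/2}$.

We sum over $Z$, using $y^z/z!\le e^y$ with $y=\lambda_h/M+z$, and $Me^{1-M/2}\le1/2$. The probability that no sink is reachable from a source is at most
$$2e^{-\lambda_h}\sum_{z\ge0}\frac{(\lambda_h+Mz)^z}{z!}e^{-Mz/2}\le2e^{-\lambda_h+\lambda_h/M}\sum_{z\ge0}\big(Me^{1-M/2}\big)^z\le4e^{-\lambda_h+\lambda_h/M}.$$
Multiplying over $h$, and by $e^{-\lambda_0}$ for distinctness, we get $P_{UD}\le4^de^{-\lambda+\lambda/M}+o(1)$. In this case $\lambda=O(1)$, so (9) and (10) give
$$1/\rho_{n,L}\le4^d\exp(12n^{d/2})+o(1).$$

Finally, $d\le2n^{d/2}$. Hence, once $\sigma_n(L)$ is small enough in terms of $n$ and $d$, all three cases give $\ln(1/\rho_{n,L})\le C_3n^{d/2}$ with an absolute constant $C_3$. ∎
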